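\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\among}{\textsc{Among}}
\newcommand{\gcc}{\textsc{GCC}}
\newcommand{\egcc}{\textsc{EGCC}}
\newcommand{\fpt}{\operatorname{FPT}}
\newcommand{\wone}{\operatorname{W[1]}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Among Constraints, Counts with Holes,\\ and Exact General Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An extended global cardinality constraint gives every value a set of admissible numbers of occurrences. It can be filtered in polynomial time when the steps between consecutive admissible numbers are at most two. We classify, for every family of admissible sets, the effect of adding a fixed positive number of among constraints. Known techniques give a randomized polynomial algorithm if every set has constant step one or two, and NP-completeness if some step exceeds two. We treat all the remaining families. For them, one added among constraint excludes polynomial time unless $\fpt=\wone$, and excludes time $N^{o(\log N/\log\log N)}$ under the exponential time hypothesis (ETH), where $N$ is the input size. Still, they admit a randomized algorithm with running time $N^{O(n^{1-\varepsilon})}$ on $n$ variables, which randomized ETH forbids when some step exceeds two. In particular, unless $\fpt=\wone$, the exact (red-blue) version of the general factor problem with gaps of length at most one has no polynomial algorithm, although its weighted version has one.
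\end{abstract}

\section{Introduction}

Many restrictions in a constraint model are about counting. The global cardinality constraint, \gcc{}, bounds from below and from above the number of variables that take each value, and the among constraint \cite{Beldiceanu94} bounds the number of variables of a given scope that take their value in a given range. A solver uses such constraints through domain filtering, that is, by removing the values that belong to no solution. For \gcc{} this is done with a network flow \cite{Regin96}.

The flow algorithm has been extended in two directions. The first one adds among constraints. R\'egin \cite{Regin05} asked which of them can be filtered jointly with a \gcc{}. Dalmau \cite{Dalmau17} gave a flow algorithm for all conjunctions of among constraints whose associated hypergraph is a network hypergraph, and determined the additions to a \gcc{} that preserve this property. With randomization, any fixed number of arbitrary among constraints can be added, by a reduction to the exact matching problem \cite{Papadimitriou82,Mulmuley87}.

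The second direction allows holes in the counts. The number of occurrences of a value is often a variable of the model, and its domain need not be an interval. The resulting extended constraint, \egcc{}, is NP-complete in general \cite{Quimper04}. However, it is an instance of Lov\'asz's general factor problem \cite{Lovasz72}, and so it is tractable when no hole contains two consecutive integers \cite{Cornuejols88,Samer11}. Under this condition one can even optimize a linear cost \cite{Dudycz18,Kobayashi23}.

In this paper we ask whether the two directions can be combined, and we obtain a trichotomy over all families of admissible counts (Theorem \ref{the:main}). Two of its cases follow from known techniques. The third one consists of the families, such as the single set $\{0,2,3\}$, in which all holes have length one but some set is not an arithmetic progression. We prove two things about them.

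First, unless $\fpt=\wone$, tractability does not survive the addition of one among constraint. This holds even if its scope contains all the variables, which is the simplest of the additions that are harmless for a \gcc{}. Secondly, with any fixed number of added constraints the problem has a randomized subexponential algorithm. The algorithm rests on a proximity theorem: once the added constraints are moved into the cost with suitable multipliers, an optimum correctly predicts, for all but a few values, the part of the admissible set that some solution uses.

Both results are also statements about graphs. They concern the exact version of the general factor problem, in which a prescribed number of red edges is required. To our knowledge its complexity had not been determined. Recent work deals either with derandomizing exact matching \cite{Du26,Goel26} or with optimizing over general factors \cite{Dudycz18,Kobayashi23,MarxSS21,Shao23,Strongly27}. The closest result is that of Shao and \v{Z}ivn\'y \cite{Shao23}, who show that the sets in our third case cannot be simulated by matching gadgets. This rules out one method, and the weighted problem is polynomial in spite of it. Our lower bound is conditional but applies to every algorithm. A gap between optimization and exact weight was known for general matroids \cite{DoronArad24}, whereas here it is caused by one fixed set of three integers. Proximity to a relaxed optimum is a standard tool for integer programs and matroids with few side constraints \cite{Eisenbrand20,Eisenbrand24}. We follow this plan, but need a different argument because the difference of two general factors does not split into independent exchanges.

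Our bounds for the third case do not meet. In particular, we do not decide whether it is NP-hard or solvable in quasi-polynomial time. The proofs of the standard lemmas, and that of the main combinatorial lemma, are given in the Appendix.

\section{Preliminaries}

A {\em count set} is a finite non-empty set $B$ of non-negative integers. Its {\em steps} are the differences between its consecutive elements. We call $B$ {\em regular} if all its steps are $1$ or all are $2$, {\em wide} if some step is at least $3$, and {\em mixed} otherwise. A family $\Gamma$ of count sets, finite or infinite, is regular if all its members are regular, wide if some member is wide, and mixed otherwise.

An instance of $\egcc_k(\Gamma)$ consists of a set $V$ of variables, a set $D$ of values, a list $L(v)\subseteq D$ for every $v\in V$, an explicitly given count set $B(d)\in\Gamma$ for every $d\in D$, and at most $k$ constraints $\among(S,R,l,u)$ with $S\subseteq V$ and $R\subseteq D$. A {\em solution} gives every variable a value from its list so that
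\begin{itemize}
\item the number of variables with value $d$ belongs to $B(d)$, for every $d\in D$, and
\item for every among constraint, between $l$ and $u$ variables of its {\em scope} $S$ have their value in its {\em range} $R$.
\end{itemize}
We write $n$ for $|V|$ and $N$ for the size of the instance. {\em Domain filtering} asks for all the pairs $(v,d)$ such that no solution gives value $d$ to $v$. It decides satisfiability and, conversely, it reduces to one satisfiability test for each pair. Hence we only discuss satisfiability.

\begin{example}
Students must be assigned to tutorials. A tutorial is either cancelled or attended by two or three students, so its count set is the mixed set $\{0,2,3\}$. Prescribing the total number of students in the morning tutorials adds one among constraint with scope $V$. This is an instance of $\egcc_1(\{\{0,2,3\}\})$.
\end{example}

We use two standard hypotheses. The first, $\fpt\neq\wone$, says that no algorithm finds cliques of size $\kappa$ in time $f(\kappa)N^{O(1)}$ with $f$ computable. The second is the exponential time hypothesis (ETH). It implies that neither 3-SAT with $\nu$ clauses nor 3-colouring of bounded-degree graphs with $\nu$ vertices can be solved in time $2^{o(\nu)}$ \cite{Impagliazzo01}. Our randomized algorithms never accept an unsatisfiable instance.

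\begin{theorem}
\label{the:main}
Let $\Gamma$ be a family of count sets and let $k\geq 1$ be fixed.
\begin{enumerate}
\item If $\Gamma$ is regular then $\egcc_k(\Gamma)$ is solvable in randomized polynomial time.
\item If $\Gamma$ is mixed then $\egcc_k(\Gamma)$ is solvable in randomized time $N^{O(n^{1-\varepsilon})}$, where $\varepsilon>0$ depends only on $k$. It is not solvable in polynomial time unless $\fpt=\wone$, nor in time $N^{o(\log N/\log\log N)}$ unless ETH fails. These lower bounds hold already for one among constraint with scope $V$.
\item If $\Gamma$ is wide then $\egcc_k(\Gamma)$ is NP-complete, and it is not solvable in time $2^{o(n)}N^{O(1)}$ unless ETH fails. This holds already without among constraints.
\end{enumerate}
\end{theorem}

Our reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized versions of the hypotheses. In particular, under randomized ETH the three cases have three different complexities. Part (1) is recalled in the next section and part (3) in Appendix A. Part (2) is proved in Sections \ref{sec:hard} and \ref{sec:alg}.

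\section{General factors}

Let $G$ be a graph with edge set $E$ and a count set $B(v)$ at every vertex. A {\em factor} is a set $X\subseteq E$ whose degree $\deg_X(v)$ belongs to $B(v)$ for every $v$. In the {\em factor problem with $k$ side constraints} we are also given sets $E_1,\dots,E_k\subseteq E$ and bounds $l_j,u_j$. We put
$$w(X)=(|X\cap E_1|,\dots,|X\cap E_k|)$$
and call a factor $X$ a {\em solution} if $l_j\leq w(X)_j\leq u_j$ for every $j$.

An instance of $\egcc_k(\Gamma)$ is a problem of this kind on its {\em value graph}, which joins every variable to the values in its list. The variables get count set $\{1\}$, and an among constraint becomes a side constraint on the edges between its scope and its range. This is the canonical booleanization of \cite{Dalmau17}. Every factor of the value graph has $n$ edges.

The next lemma combines the classical gadgets of Tutte and Lov\'asz with the exact matching algorithm of \cite{Mulmuley87} (see Appendix A). It gives Theorem \ref{the:main}(1).

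\begin{lemma}
\label{le:regular}
For fixed $k$, the factor problem with $k$ side constraints and regular count sets is solvable in randomized polynomial time.
\end{lemma}

Cut a count set that is not wide at each of its steps equal to $1$. We call the resulting pieces its {\em runs}. For instance, the runs of $\{0,2,3,4,6\}$ are $\{0,2\}$, $\{3\}$ and $\{4,6\}$. Every run is regular. For factors $X$ and $Y$, let $\dist(X,Y)$ be the number of vertices $v$ such that $\deg_X(v)$ and $\deg_Y(v)$ lie in different runs of $B(v)$. We shall use the following result.

\begin{theorem}[Dudycz and Paluch \cite{Dudycz18}; see also Kobayashi \cite{Kobayashi23}]
\label{the:known}
Assume that no count set is wide and that the edges have integer costs.
\begin{enumerate}
\item[(a)] If a factor $X$ does not have minimum cost then there is a cheaper factor $Y$ with $\dist(X,Y)\leq 2$.
\item[(b)] One can find a factor of minimum cost, or report that there is no factor, in time polynomial in the input size and the largest absolute value of a cost.
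\end{enumerate}
\end{theorem}

To {\em stretch} an edge is to replace it by a path of three edges whose two inner vertices have count set $\{1\}$. Each outer edge of the path then stands for the old edge, and the middle one for its absence. Stretching shows that Theorem \ref{the:known} holds with loops, parallel edges and costs of both signs. By scaling, (a) holds for rational costs.

\section{Adding a single among constraint}
\label{sec:hard}

We reduce from binary constraint satisfaction. A {\em sparse CSP} is given by a graph $P$ in which every node has degree $2$ or $3$, a finite domain for every node, and a set of allowed pairs for every edge. It is satisfiable if one can choose an element from every domain so that all edges get an allowed pair. We write $m$ for the number of edges of $P$. The following is a form of Marx's lower bound \cite{Marx10} (see Appendix A).

\begin{lemma}
\label{le:csp}
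Assume that sparse CSPs of size $s$ can be reduced to a problem $\Pi$ in time $2^{O(m)}s^{O(1)}$. Then $\Pi$ is not solvable in polynomial time unless $\fpt=\wone$, nor in time $N^{o(\log N/\log\log N)}$ unless ETH fails.
\end{lemma}

Fix a sparse CSP and number the edges of $P$ from $0$ to $m-1$. Let $H$ be the graph that has a vertex $(p,a)$ for every node $p$ and every $a$ in its domain, and an edge of {\em colour} $i$ between $(p,a)$ and $(q,a')$ whenever $pq$ is the $i$th edge of $P$ and $(a,a')$ is allowed on it. Put $A=m2^m$, give every edge $e$ of colour $i$ the weight $\omega(e)=A+2^i$, and let
$$T=mA+2^m-1.$$

\begin{lemma}
\label{le:weights}
The following are equivalent:
\begin{enumerate}
\item The CSP is satisfiable.
\item Some $F\subseteq E(H)$ has weight $T$, has one edge of each colour, and has all its degrees in $\{0,2,3\}$.
\item Some $F\subseteq E(H)$ has weight $T$ and no vertex of degree $1$.
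\end{enumerate}
\end{lemma}
\begin{proof}
A satisfying assignment gives a copy of $P$ in $H$, so $(1)\Rightarrow(2)$. Clearly $(2)\Rightarrow(3)$.

Let $F$ be as in (3). Any $m+1$ edges weigh more than $(m+1)A>T$, and any $m-1$ edges weigh at most $(m-1)(A+2^{m-1})<T$. Hence $F$ has $m$ edges, and their colours express $2^m-1$ as a sum of $m$ powers of two. Two equal powers could be merged, which would give an expression with fewer than $m$ terms. This is impossible since $2^m-1$ has $m$ ones in binary. So $F$ has exactly one edge of each colour.

It follows that, for every node $p$, the degrees in $F$ of the vertices $(p,a)$ add up to the degree of $p$, which is $2$ or $3$. None of these degrees is $1$, and so exactly one of them is positive. The vertices of positive degree form a satisfying assignment. \qed
\end{proof}

Now let $B$ be any mixed set. Somewhere in $B$ a step $1$ is next to a step $2$. Thus $B$ has three consecutive elements of the form $c,c+2,c+3$ or of the form $c,c+1,c+3$. In both cases we shall construct an instance of $\egcc_1(\{B\})$.

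Let $H^*$ be obtained from $H$ by subdividing every edge $e$ with $2\omega(e)-1$ {\em inner} vertices, numbered consecutively from $1$. The values of the instance are the vertices of $H^*$. Let $R$ be the set of inner vertices with an odd number. Every edge $e$ contributes $\omega(e)$ vertices to $R$, so we can assume that $T\leq|R|$. By {\em placing} a variable at a value $d$ we mean adding a variable with list $\{d\}$.

\paragraph{The case $c,c+2,c+3$.}
Place $c$ variables at every value. For every edge of $H^*$ add a variable whose list consists of its two ends. An inner vertex must receive both of its edge variables, in which case we call it {\em full}, or none of them. Hence full and non-full vertices alternate along each subdivided edge $e$, and there are two possibilities. Either the odd inner vertices are full and the ends of $e$ receive nothing from it, or the even ones are full and each end of $e$ receives one variable.

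Let $F$ be the set of edges of $H$ of the second kind. A vertex $v$ of $H$ is taken by $c+\deg_F(v)$ variables, and $R$ is taken by $c|R|+2(|R|-\omega(F))$ variables. We add the constraint $\among(V,R,t,t)$ with $t=c|R|+2(|R|-T)$.

\paragraph{The case $c,c+1,c+3$.}
Place $c+1$ variables at every inner vertex and $c+3-\deg_P(p)$ variables at every vertex $(p,a)$. For every edge of $H^*$ between two inner vertices add a variable whose list consists of its two ends. Further, for every vertex $v=(p,a)$ and every edge $i$ of $P$ at $p$, add a variable whose list contains $v$ and its neighbours in $H^*$ on the subdivided edges of colour $i$.

Again, an inner vertex is in the lists of exactly two of the variables that were not placed, and it must receive both or none. So full and non-full vertices alternate. Let $F$ be the set of edges of $H$ whose odd inner vertices are full. These are the edges that draw a variable away from each of their ends. Every set $F$ without repeated colours can be produced in this way. A vertex $v$ of $H$ is taken by $c+3-\deg_F(v)$ variables, and $R$ is taken by $(c+1)|R|+2\omega(F)$ variables. We add $\among(V,R,t,t)$ with $t=(c+1)|R|+2T$.

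\medskip
In both cases, the count set of $v$ forbids $\deg_F(v)=1$ and allows the degrees $0$, $2$ and $3$, while the among constraint says that $\omega(F)=T$. So every solution gives a set as in Lemma \ref{le:weights}(3), and every set as in Lemma \ref{le:weights}(2) gives a solution. The construction takes time $2^{O(m)}s^{O(1)}$. By Lemma \ref{le:csp}, this proves the lower bounds of Theorem \ref{the:main}(2).

Note that in these instances all counts are taken over the whole of $V$, and the ranges are the singletons together with $R$. Hence the associated hypergraph is a network hypergraph \cite[Theorem 1]{Dalmau17}. The instances become easy if we fill in the holes of $B$, and also if we drop the among constraint.

\section{A matching-based algorithm}
\label{sec:alg}

In this section no count set is wide and $k$ is fixed. By Lemma \ref{le:regular} it is enough to find out which run some solution uses at each vertex. We shall compute polynomially many factors, one of which has the right run almost everywhere.

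Assume for the moment that all count sets are contained in $\{0,\dots,b\}$ and that any two factors differ in at most $n$ edges, where $b\geq 2$ and $n\geq 4$. A {\em move} at a factor $X$ is a non-empty set $C\subseteq E$ such that $X\sd C$ is a factor. It {\em avoids} a set $U$ of vertices if none of its edges has an end in $U$. Vertex-disjoint moves can be applied simultaneously.

\begin{example}
Join two vertices with count set $\{0,2,3\}$ by three edges, and let $X$ be empty and $Y$ contain all three. The minimal moves at $X$ are the pairs of edges, and those at $Y$ are the single edges. No proper part of $X\sd Y$ is a move at both. Thus, unlike the alternating cycles between two perfect matchings, a move at $X$ need not tell us anything about the optimality of $Y$.
\end{example}

The next lemma, proved in Appendix B, overcomes this difficulty. It says that a factor that is locally optimal outside a small set is close to every global optimum. Put $\sigma=(b\log n)^{c_0}$, where $c_0$ is a sufficiently large absolute constant, and let $\ell\geq 1$ be a parameter. We call a move {\em short} if it has at most $\ell\sigma$ edges.

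\begin{lemma}
\label{le:short}
Let the edges have rational costs, let $Y$ be a factor of minimum cost, let $X$ be a factor, and let $U$ be a set of vertices. If every short move at $X$ that avoids $U$ strictly increases the cost, then
$$\dist(X,Y)\leq 4n/\ell+8b|U|.$$
\end{lemma}

We apply it after moving the side constraints into the cost.

\begin{theorem}
\label{the:proximity}
Under the assumptions above, let $c:E\rightarrow\{1,\dots,2|E|\}$ and let $X$ be the unique solution that minimizes $c$. Then there is a vector $\lambda\in\mathbb{Q}^k$, with numerators and denominators bounded by a polynomial in $|E|$, such that every factor $Y$ minimizing $c(Y)+\lambda\cdot w(Y)$ satisfies
$$\dist(X,Y)=O\bigl(n/\ell+b(\ell\sigma)^{2k+1}\bigr).$$
\end{theorem}
\begin{proof}
Put $z=\lfloor\ell\sigma\rfloor$ and $K=2(k+1)!\,z^{k+1}$. The {\em effect} of a move $C$ at $X$ is $w(X\sd C)-w(X)$, and its {\em price} is $c(X\sd C)-c(X)$. The effect of a short move belongs to $\{-z,\dots,z\}^k$.

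For every $\delta$ in this box choose a set $U_\delta$ of at most $K$ vertices so as to maximize the least price of a short move that has effect $\delta$ and avoids $U_\delta$. Let $\varphi(\delta)$ be this least price, which is infinite if there is no such move, and let $\Lambda$ be the set of vectors $\delta$ for which it is finite. The choice of $U_\delta$ has the following consequence.
\begin{enumerate}
\item[$(*)$] For every $\delta\in\Lambda$, every set of at most $K$ vertices is avoided by some short move with effect $\delta$ and price at most $\varphi(\delta)$.
\end{enumerate}

Consider the linear program, in the variables $\tau$ and $\lambda$, that maximizes $\tau$ subject to
$$\tau\leq 1,\qquad \tau\leq\varphi(\delta)+\lambda\cdot\delta\quad(\delta\in\Lambda).$$
We claim that its optimum is positive. Its dual minimizes $\mu_*+\sum_\delta\mu_\delta\varphi(\delta)$ subject to
$$\mu\geq 0,\qquad \mu_*+\sum_{\delta\in\Lambda}\mu_\delta=1,\qquad \sum_{\delta\in\Lambda}\mu_\delta\,\delta=0.$$
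Assume that the optimum is at most $0$ and take a basic optimal solution of the dual. By Cramer's rule its entries have a common denominator that is at most $(k+1)!\,z^k$. Clearing it we obtain non-negative integers $m_\delta$, not all zero, with
$$\sum_\delta m_\delta\leq (k+1)!\,z^k,\qquad \sum_\delta m_\delta\,\delta=0,\qquad \sum_\delta m_\delta\,\varphi(\delta)\leq 0.$$
A short move has at most $2z$ vertices. Hence $(*)$ allows us to choose, one after another, pairwise vertex-disjoint moves of which $m_\delta$ have effect $\delta$ and price at most $\varphi(\delta)$, for every $\delta$. Applying all of them gives a factor $X'\neq X$ with $w(X')=w(X)$ and $c(X')\leq c(X)$. This contradicts the choice of $X$ and proves the claim.

Let $\lambda$ come from an optimal solution of the primal program. This program has $k+1$ variables and integer coefficients of absolute value at most $2|E|^2$. So, again by Cramer's rule, $\lambda$ can be chosen with polynomially bounded numerators and denominators. Let $U$ be the union of all the sets $U_\delta$. Then $|U|\leq(2z+1)^kK=O(z^{2k+1})$. A short move that avoids $U$ has some effect $\delta\in\Lambda$ and price at least $\varphi(\delta)$, and hence it strictly increases $c+\lambda\cdot w$. The result follows from Lemma \ref{le:short}. \qed
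\end{proof}

We can now drop the bound on the count sets. Applied to the value graph, the next theorem completes the proof of Theorem \ref{the:main}(2).

\begin{theorem}
\label{the:algorithm}
For every $k$ there is $\varepsilon>0$ such that the factor problem with $k$ side constraints and no wide count set is solvable in randomized time $N^{O(n^{1-\varepsilon})}$, where $N$ is the input size and $n$ is a given bound on the number of edges of a factor.
\end{theorem}
\begin{proof}
Let $1/\varepsilon=(2k+1)(c_0+2)+2$ and $b=\ell=\lceil n^\varepsilon\rceil$. A solution has at most $2n/b$ vertices of degree larger than $b$. We try all the $N^{O(n/b)}$ possibilities for these vertices and their admissible degrees.

For each possibility, remove the elements larger than $b$ from the count sets of the other vertices, and discard the possibility if some set becomes empty. Stretch every edge, and let one of the two outer edges replace it in the side constraints. Then replace every guessed vertex of degree $d$ by $d$ copies with count set $\{1\}$, copying its edges together with their membership in the side constraints. The new instance has a solution if and only if the old one has a solution that agrees with the guess. Its count sets are not wide and are contained in $\{0,\dots,b\}$, and any two of its factors differ in at most $6n$ edges. By the choice of $\varepsilon$, the bound of Theorem \ref{the:proximity}, with $6n$ in place of $n$, is some $r=O(n^{1-\varepsilon})$. We proceed as follows.
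\begin{enumerate}
\item Choose the costs $c(e)$ independently and uniformly from $\{1,\dots,2|E|\}$.
\item For each of the polynomially many vectors $\lambda$ allowed by Theorem \ref{the:proximity}, find a factor $Y$ that minimizes $c+\lambda\cdot w$, using Theorem \ref{the:known}(b).
\item For each such $Y$, try all the ways of selecting one run at every vertex so that at most $r$ of the selected runs miss the degree of $Y$. Replace the count sets by the selected runs and apply Lemma \ref{le:regular}.
\end{enumerate}
We accept if some call to Lemma \ref{le:regular} accepts. This can only happen if there is a solution. Conversely, assume that there is one and that the guess is right. By the isolation lemma \cite{Mulmuley87}, with probability at least $1/2$ a unique solution $X$ minimizes $c$. Then, by Theorem \ref{the:proximity}, step 3 tries the runs of $X$. The total time is $N^{O(n/b+r)}$. \qed
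\end{proof}

If the count sets come from a fixed finite family then we can take $b$ constant and $\ell=n^{1/(2k+2)}$. The exponent becomes $n^{1-1/(2k+2)}\log^{O(1)}n$, which is $n^{3/4}\log^{O(1)}n$ for one side constraint.

\section{Some applications}

\subsection{Exact general factors}

In the {\em exact $\Gamma$-factor problem} we are given a graph with red and blue edges, a count set from $\Gamma$ at every vertex, and an integer $t$, and we ask for a factor with exactly $t$ red edges. For $\Gamma=\{\{1\}\}$ this is the exact matching problem. The next corollary shows that, under the randomized version of $\fpt\neq\wone$, the classical gadgets account for all the tractable extensions of exact matching by degree constraints.

\begin{corollary}
Let $\Gamma$ contain $\{1\}$. If $\Gamma$ is regular then the exact $\Gamma$-factor problem is solvable in randomized polynomial time. If $\Gamma$ is wide then it is NP-complete. If $\Gamma$ is mixed then it is solvable in randomized time $N^{O(|E|^{1-\varepsilon})}$ for an absolute constant $\varepsilon>0$, and the lower bounds of Theorem \ref{the:main}(2) hold for it, under the same hypotheses, even on bipartite graphs.
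\end{corollary}
\begin{proof}
The algorithms are those of Lemma \ref{le:regular} and Theorem \ref{the:algorithm}. For the lower bounds take the value graphs of the hard instances. In the mixed case, colour red the edges that end in $R$. \qed
\end{proof}

\subsection{Subgraphs without leaves}

The hardness is already present in a problem that mentions neither lists nor colours.

\begin{corollary}
\label{co:leaves}
Deciding whether a graph has a subgraph with exactly $t$ edges and no vertex of degree one is $\wone$-hard with parameter $t$.
\end{corollary}
\begin{proof}
A subgraph of $H^*$ without vertices of degree one contains each subdivided edge entirely or not at all. Take $t=2T$, which depends only on $m$, and apply Lemma \ref{le:weights}. Sparse CSPs are $\wone$-hard with parameter $m$ (see Appendix A). \qed
\end{proof}

Consider now the problem of finding a factor of maximum profit within a budget on the cost. A $(1-\eta)$-approximation with $\eta=1/(t+1)$ would solve the problem of Corollary \ref{co:leaves}. Hence, unless $\fpt=\wone$, there is no approximation scheme with running time $f(\eta)N^{O(1)}$, even with unit profits, unit costs and no wide count set. For matchings such a scheme exists \cite{DoronArad23}.

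\subsection{Partitions into edges and triangles}

One can decide in polynomial time whether the vertices of a graph can be partitioned into edges and triangles \cite{Cornuejols82}. The exact version behaves differently.

\begin{corollary}
Unless $\fpt=\wone$, no polynomial algorithm decides whether a graph with red and blue edges has a partition into edges and triangles that uses exactly $t$ red edges.
\end{corollary}
\begin{proof}
Take the line graph of $H^*$. Colour one of its edges red if the two corresponding edges of $H^*$ meet in $R$, and put $t=|R|-T$. Since $H^*$ has no triangles, every part of a partition consists of edges of $H^*$ with a common end. So a partition assigns every edge of $H^*$ to one of its ends, and no vertex receives exactly one edge. Conversely, an assignment in which every vertex receives $0$, $2$ or $3$ edges is a partition. With $F$ defined as in the first case of Section \ref{sec:hard}, the number of red edges used is $|R|-\omega(F)$. Now apply Lemmas \ref{le:weights} and \ref{le:csp}. \qed
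\end{proof}

\section*{Appendix A: Proofs of the standard lemmas}

\subsection*{Proof of Lemma \ref{le:regular}}

For every edge $e=uv$ create two adjacent nodes $e_u$ and $e_v$. They will be matched to each other exactly when $e$ is in the factor. Let $v$ have degree $d$, and let $l$ and $u$ be the least and the largest element of $B(v)\cap\{0,\dots,d\}$. If this set is empty we reject. Add $d-l$ nodes adjacent to all the nodes $e_v$, and call $u-l$ of them spare. If the steps of $B(v)$ are $2$, join its spare nodes in disjoint pairs. If they are $1$, put its spare nodes into one clique shared by all such vertices. Add one more node to this clique if the total number of nodes is odd. The edge sets described by the perfect matchings of this graph are exactly the factors.

Give $e_ue_v$ the weight $\sum_{j:e\in E_j}(|E|+1)^{j-1}$, and give weight $0$ to all other edges. The weight of a perfect matching is polynomially bounded and determines the vector $w$ of its factor. The existence of a perfect matching with a given polynomially bounded weight can be tested in randomized polynomial time \cite{Mulmuley87}. We run this test for each admissible vector. \qed

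\subsection*{Proof of Theorem \ref{the:main}(3)}

There is a linear-size reduction from 3-SAT to exact cover by $3$-sets. Indeed, take the reduction to three-dimensional matching in \cite{Garey79} without its garbage collection, make three copies of it, and add for every literal element a set containing its three copies.

The same device gives a linear-size reduction from $3$-sets to $g$-sets for fixed $g>3$. Add $g-3$ private elements to every set, make $g$ copies of the instance, and add for every private element a set containing its $g$ copies. An exact cover of the result induces one of the original instance in each copy. Conversely, an exact cover of the original instance can be repeated in all the copies and completed with the added sets.

Now let $c$ and $c+g$, with $g\geq 3$, be consecutive elements of some $B\in\Gamma$. Given an instance of exact cover by $g$-sets, take its sets as values, with count set $B$, and place $c$ variables at each of them. For every element add a variable whose list consists of the sets that contain it. A set must receive all of its elements or none, so the solutions are the exact covers. The number of variables is linear in the size of the formula. \qed

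\subsection*{Proof of Lemma \ref{le:csp}}

Any binary CSP can be made sparse by replacing each node of degree $d\geq 1$ by a cycle of $\max(d,3)$ copies linked by equality constraints, and attaching its $d$ constraints to different copies. This multiplies the number of constraints by a constant. Finding a clique of size $\kappa$ is a binary CSP with $\binom{\kappa}{2}$ constraints. Hence sparse CSPs are $\wone$-hard with parameter $m$, which gives the first statement.

For the second we route through a Bene\v{s} network, as in \cite{Curticapean25}. For $p$ a power of two, this is a graph with $p$ inputs, $p$ outputs and $O(p\log p)$ edges in which every partial matching of inputs to outputs is realized by vertex-disjoint paths.

Let $Q$ be a bounded-degree graph with $\nu$ vertices. Split its vertices evenly into $p\leq\nu$ groups and orient its edges arbitrarily. An edge from group $i$ to group $j$ requests a path from input $i$ to output $j$. By K\H{o}nig's edge colouring theorem the requests split into $O(\nu/p)$ partial matchings, and we route each of them. Then we identify input $i$ with output $i$, for every $i$.

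For a node $x$ of the network, let $V_x$ contain the tails of the edges routed through $x$ and, if $x$ is the $i$th terminal, also group $i$. Then $|V_x|=O(\nu/p)$, every edge of $Q$ has both ends in some $V_x$, and the nodes $x$ whose set contains a given vertex form a connected subgraph. Let the domain of $x$ consist of the proper 3-colourings of $Q[V_x]$, and require adjacent nodes to agree on their common vertices. This CSP is satisfiable if and only if $Q$ is 3-colourable.

After making it sparse we have $m=O(p\log p)$ and domains of size $2^{O(\nu/p)}$. For $p=\Theta(\sqrt{\nu/\log\nu})$ the reduction to $\Pi$ takes time, and produces an instance of size, at most $N=2^{\Theta(\sqrt{\nu\log\nu})}$. For this $N$ we have $N^{o(\log N/\log\log N)}=2^{o(\nu)}$. \qed

\section*{Appendix B: Proof of Lemma \ref{le:short}}

We need the following theorem of Plotkin, Rao and Smith \cite{Plotkin94}. For all positive integers $h$ and $t$, a graph with $p$ vertices has either a $K_h$ minor whose branch sets have radius $O(t\log p)$, or a set of $O(p/t+th^2\log p)$ vertices whose removal leaves components with at most $2p/3$ vertices.

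For an integer $s\geq 2$ write $s^+=\lceil(bs\log n)^{c_1}\rceil$, where $c_1$ is a sufficiently large absolute constant.

\begin{lemma}
\label{le:shatter}
Let $r\leq 2n$. If a multigraph with at most $r$ vertices has no cycle whose length is larger than $s$ and at most $s^+$, then one can remove at most $r/(16b)$ vertices so that every component has at most $s^+$ vertices.
\end{lemma}
\begin{proof}
Put $h=s+1$ and $t=\lceil c_2b\log n\rceil$ for a large constant $c_2$. A minor as in the theorem would contain a cycle through all its branch sets, of length at least $h$ and at most $O(ht\log n)\leq s^+$. So every subgraph with $p\geq t^2h^2\log n$ vertices has a balanced separator of size $O(p/t)$. Remove such separators recursively until all components have fewer than $t^2h^2\log n\leq s^+$ vertices. The recursion has $O(\log n)$ levels and each level removes $O(r/t)$ vertices. \qed
\end{proof}

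Let $s_1=2^+$, $s_2=(s_1+1)^+$ and $s_3=(s_2+1)^+$. We fix $c_0$ so that $\sigma\geq bs_3$. Let $X$, $Y$ and $U$ be as in Lemma \ref{le:short}, put $r=\dist(X,Y)$, and assume towards a contradiction that
$$r>4n/\ell+8b|U|.$$
Call a vertex {\em active} if its degrees in $X$ and $Y$ lie in different runs. There are $r\leq 2n$ active vertices.

\subsection*{The multigraph of trails}

At every vertex $v$, pair edges of $X\setminus Y$ with edges of $Y\setminus X$ as long as possible. There remain $\Delta(v)=|\deg_X(v)-\deg_Y(v)|$ edges, all from the same side. If $v$ is not active then $\Delta(v)$ is even, and we pair these edges too. Following the pairs splits $X\sd Y$ into closed trails and open trails, where an open trail is one that begins and ends with an unpaired edge end.

Let $M$ be the multigraph on the active vertices whose edges are the open trails. Loops and pairs of parallel edges are regarded as cycles. A vertex $v$ has degree $\Delta(v)\leq b$ in $M$. Let $B'(v)$ be the set of those $j\in\{0,\dots,\Delta(v)\}$ for which moving $j$ units from $\deg_X(v)$ towards $\deg_Y(v)$ leads to an element of $B(v)$. This set is not wide, and it contains $0$ and $\Delta(v)$ in different runs.

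Call $S\subseteq E(M)$ {\em valid} if it is a factor of $M$ for the sets $B'(v)$. If we switch in $X$ the trails of a valid set, together with any closed trails, then we obtain a factor of $G$. This is clear at active vertices. At any other vertex the degree moves towards $\deg_Y(v)$ by an even amount not exceeding $\Delta(v)$, and so it stays in its run.

The {\em cost} of a trail is the change in cost caused by switching it in $X$. Since $Y$ has minimum cost, $E(M)$ is a valid set of minimum cost.

Let $M_0$ be obtained from $M$ by deleting the trails that have more than $\ell$ edges or contain a vertex of $U$. Since $|X\sd Y|\leq n$ and a vertex meets at most $2b$ edges of $X\sd Y$, we delete at most $n/\ell+2b|U|<r/4$ trails. The hypothesis of Lemma \ref{le:short} gives:
\begin{enumerate}
\item[$(\dagger)$] Every non-empty valid set of at most $\sigma$ edges of $M_0$ has positive cost.
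\end{enumerate}

\subsection*{Short cycles}

Let $A_1$ be the set of vertices $v$ of $M$ with $2\notin B'(v)$, and let $A_2$ be the set of those with $\Delta(v)-2\notin B'(v)$.

\begin{lemma}
\label{le:cycles}
Every cycle of $M_0$ of length at most $\sigma$ has exactly one vertex in $A_1$ or exactly one vertex in $A_2$.
\end{lemma}
\begin{proof}
Let $Z$ be a counterexample. Every vertex $v$ of $Z$ has $\Delta(v)\geq 2$. As $B'(v)$ is not wide, $v\in A_1$ implies $1\in B'(v)$, and $v\in A_2$ implies $\Delta(v)-1\in B'(v)$.

If $Z$ misses $A_1$ then it is valid. Otherwise it has at least two vertices in $A_1$, and they cut it into paths with distinct ends, each of which is valid. In both cases $Z$ has positive cost by $(\dagger)$.

In the same way, either $E(M)\setminus Z$ is valid, or the vertices of $A_2$ cut $Z$ into paths whose complements in $E(M)$ are valid. A set with a valid complement has cost at most $0$, because $E(M)$ has minimum cost. So $Z$ has cost at most $0$, a contradiction. \qed
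\end{proof}

\begin{lemma}
\label{le:pieces}
There is a set $J$ of fewer than $r/2$ edges of $M$ such that $M-J$ is a subgraph of $M_0$ and each of its components has at most $\sigma$ edges.
\end{lemma}
\begin{proof}
We apply Lemma \ref{le:shatter} four times. By Lemma \ref{le:cycles}, $M_0-A_1-A_2$ has no cycle of length at most $\sigma$. So we can break it into components with at most $s_1$ vertices by removing a set $W_1$.

A cycle of length at most $\sigma$ in $M_0-W_1-A_2$ has exactly one vertex in $A_1$, and its other vertices lie in one of those components. Hence its length is at most $s_1+1$. So we can break $M_0-W_1-A_2$ into components with at most $s_2$ vertices by removing a set $W_2$. Symmetrically, a set $W_3$ does the same for $M_0-W_1-A_1$.

Finally, consider a cycle of length at most $\sigma$ in $M_0-W_1-W_2-W_3$. After deleting one suitable vertex it misses $A_1$ or misses $A_2$, and hence its length is at most $s_2+1$. So a set $W_4$ breaks this graph into components with at most $s_3$ vertices, and therefore with at most $bs_3\leq\sigma$ edges.

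Each $W_i$ has at most $r/(16b)$ vertices, so at most $r/4$ edges meet their union. Let $J$ consist of these edges and of the edges outside $M_0$. \qed
\end{proof}

\subsection*{Removing the edges of $J$}

Subtract $\eta2^{-i}$ from the cost of the $i$th edge of $M$, where $\eta>0$ is rational and so small that all strict inequalities between costs of edge sets are preserved. Now different sets have different costs, and $E(M)$ is the cheapest valid set. Delete the edges of $J$ one at a time. The empty set is always valid, so there is always a cheapest valid set.

Let $S$ and $S'$ be the cheapest valid sets just before and just after the deletion of an edge $e$. We claim that $\dist(S,S')\leq 2$, where runs are taken in the sets $B'(v)$. This is clear if $e\notin S$. Otherwise, instead of deleting $e$, raise its cost until $S$ is very slightly more expensive than $S'$. Then $S$ is still the cheapest valid set containing $e$, and every valid set without $e$, other than $S'$, is more expensive than $S$. So $S'$ is the only valid set cheaper than $S$, and the claim follows from Theorem \ref{the:known}(a).

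Let $S$ be the cheapest valid set of $M-J$. By the triangle inequality,
$$\dist(E(M),S)\leq 2|J|<r=\dist(E(M),\emptyset).$$
Thus $S$ is not empty. Its perturbed cost is then negative, and so its original cost is at most $0$. The components of $S$ are valid, and by Lemma \ref{le:pieces} each of them consists of at most $\sigma$ edges of $M_0$. One of them has cost at most $0$, which contradicts $(\dagger)$. This proves Lemma \ref{le:short}. \qed

\end{document}
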